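\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\R{\mathbb{R}}
\def\X{\mathcal{X}}
\def\Tr{\operatorname{Tr}}

\title{On the Uniqueness and Location of Symmetrized Bregman Centroids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nielsen and Nock stated that the symmetrized Bregman centroid is unique, and that it lies where the geodesic between the two sided centroids meets their mixed-type bisector. Each of these three assertions fails in general. We determine, among real-analytic Legendre generators, exactly when each one holds. Uniqueness for all data is equivalent to a local inequality on the third derivative of the generator, and also to a global gradient inequality with a sharp universal constant. Uniqueness alone therefore makes a simple descent converge to the centroid, at a dimension-free rate for self-concordant generators. The bisector property characterizes sums of quadratics and log-determinants of symmetric cones, and so does the exactness of either of two recently proposed proxy centers. We apply the criterion to prove that Jeffreys centroids of Dirichlet, beta, Wishart and gamma distributions are unique, and that three Skellam distributions may have several.
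\end{abstract}

\section{Introduction}

Retrieval and recognition systems often describe their objects by probability distributions, and organize them by center-based clustering. Each round of such a clustering replaces a group by the point of least average distortion. For the Bregman divergence
\[
D_F(p\|q)=F(p)-F(q)-\langle p-q,\nabla F(q)\rangle
\]
this point is a mean, whichever argument is optimized \cite{Ban,NN}. Many applications need a symmetric distortion, and use instead
\[
J(p,q)=D_F(p\|q)+D_F(q\|p)=\langle p-q,p'-q'\rangle ,
\]
where $p'$ stands for $\nabla F(p)$. If $F$ is the log normalizer of an exponential family, $J$ is the Jeffreys divergence.

Let $F$ be defined on $\X$. Let $P=(p_1,\dots,p_n)\in\X^n$ carry positive weights $w=(w_1,\dots,w_n)$ of sum one. The \emph{sided centroids} $c_R$ and $c_L$ are given by $c_R=\sum_iw_ip_i$ and $c_L'=\sum_iw_ip_i'$. A \emph{symmetrized centroid}, or simply a centroid, is a global minimizer of
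\[
E_P(x)=\sum_{i=1}^n w_iJ(x,p_i).
\]
The main theorem of Nielsen and Nock \cite[Theorem 3.2]{NN} states that there is one centroid, and that it is the intersection of the geodesic and the mixed-type bisector
\[
\Gamma=\{x: x'\in[c_R',c_L']\},\qquad M=\{x: D_F(c_R\|x)=D_F(x\|c_L)\}.
\]
This needs correction. Their uniqueness argument adds a convex function of $x$ to a convex function of $x'$, and such a sum can have several minimizers (Section~\ref{sec:first}). As for the location, take $F(x)=x\log x-x$ and the equally weighted points $2\pm\sqrt{4-e^{-2}}$. Then $c_R=2$ and $c_L=1/e$. The function $E_P(x)=(x-2)(\log x+1)+\text{const}$ is minimal at $x=1$, but $D_F(2\|1)=2\log2-1$ differs from $D_F(1\|e^{-1})=1/e$.

Throughout, a \emph{generator} is a real-analytic function $F$ on an open convex set $\X\subset\R^d$, with positive definite Hessian, such that $\|\nabla F(x)\|\to\infty$ when $x$ tends to a boundary point. This covers the log normalizers of all minimal regular exponential families. The set $\X'=\nabla F(\X)$ is then open and convex, and the conjugate $F^*$ is a generator on it \cite[Theorem 26.5]{Roc}.

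\subsection{Earlier work, results and outline}

Exact results on the centroid concern particular families. Veldhuis \cite{Vel} treated histograms by convex programming, and Nielsen \cite{N13} expressed their centroid through the Lambert function. Moakher and Batchelor \cite{MB} solved the case of centered normals. Fixed-point iterations for general normals are tested in \cite{DMO}. For a general generator, Nielsen interpreted the centroid as a projection onto the graph of $\nabla F$ \cite{N25}. He also proposed two proxies, the Fisher--Rao midpoint and the Gauss--Bregman center, which are exact for same-mean normals \cite{N24}.

Minimizing $E_P$ amounts to evaluating the Fitzpatrick function of $\nabla F$, whose singular set was studied by Kramkov and S\^irbu \cite{KS}. That theory limits the size of the set where uniqueness fails. Our question is whether any data reach that set. We know of no earlier necessary and sufficient condition for this. Our results are the following.

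\begin{itemize}
\item Section~\ref{sec:sided} describes the stationary points of $E_P$ geometrically, as \emph{junctions} of two geodesics, and parametrizes them globally.
\item Section~\ref{sec:unique} proves the main theorem. Uniqueness of the centroid, uniqueness of the junction, a local third-order condition and a sharp global inequality are all equivalent.
\item Section~\ref{sec:geom} lists the generators whose centroids always lie on $\Gamma$, always lie on $M$, or always equal one of the proxies of \cite{N24}.
\item Section~\ref{sec:algo} replaces the geodesic walk of \cite{NN} by a descent that converges for every generator with unique centroids.
\item Section~\ref{sec:appl} settles uniqueness for the Skellam, Wishart and Dirichlet families, with all parameters free.
\end{itemize}

Several tools are borrowed. The coordinates of Lemma~\ref{lem:minty} are Minty's \cite{Min}. Deducing uniqueness from the Hessian at critical points is standard for Riemannian centers of mass \cite{Afs}. Contractibility of sets of minimizers is exploited in \cite{BCR}. The main theorem is in the spirit of the Bunt--Motzkin theorem, by which closed Euclidean sets with unique nearest points are convex. The classification rests on Hildebrand's solution of a differential equation \cite{Hil}.

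\section{Sided centroids and their junctions}\label{sec:sided}

\subsection{Stationary points}

Write $H_x=\nabla^2F(x)$ and $C_x=\nabla^3F(x)$, so that $C_x[u]$ is a symmetric matrix and $C_x[u,v]$ is a vector. The local norms are $\|u\|_x=\langle u,H_xu\rangle^{1/2}$ and $\|r\|_x^*=\langle r,H_x^{-1}r\rangle^{1/2}$. As observed in \cite{NN}, only the sided centroids matter: $E_P(x)=\langle x-c_R,x'-c_L'\rangle+\text{const}$. Hence
\begin{equation}\label{eq:der}
\nabla E_P(x)=x'-c_L'+H_x(x-c_R),\qquad \nabla^2E_P(x)=2H_x-C_x[c_R-x].
\end{equation}
We call $x$ a \emph{junction} of $P$ if it is stationary, that is, if
\begin{equation}\label{eq:junc}
c_R=x+u\quad\text{and}\quad c_L'=x'-H_xu\qquad\text{for some }u.
\end{equation}
To see the geometry, travel in unit time from $c_R$ to $x$ along a straight line. Then travel in unit time from $x$ to $c_L$ along a straight line in gradient coordinates. Equation \eqref{eq:junc} says that the two velocities at $x$ agree. For barriers of symmetric cones it is the scaling-point equation of Nesterov and Todd \cite{NT}.

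\begin{lemma}\label{lem:proper}
For compact $L\subset\X^n$ and $t\in\R$, the set $\{(x,P)\in\X\times L: E_P(x)\le t\}$ is compact. In particular, centroids exist.
\end{lemma}

\begin{proof}
On this set, $D_F(p_1\|x)$ and $D_{F^*}(p_1'\|x')=D_F(x\|p_1)$ are at most $t/w_1$. Choose $\epsilon>0$ so that the points $p_1+\epsilon e$, for $P\in L$ and $\|e\|=1$, stay in a compact subset of $\X$. From $D_F(p_1+\epsilon e\|x)\ge0$ we get
\[
\epsilon\langle e,x'\rangle\le D_F(p_1\|x)+F(p_1+\epsilon e)-F(p_1).
\]
So $x'$ is bounded. The same argument for $F^*$ shows that $x$ is bounded. Since $\nabla F$ blows up at the boundary, $x$ stays in a compact subset of $\X$.
\end{proof}

\subsection{The manifold of junctions}

Put $T_x(p)=p'-x'+H_x(p-x)$, so that $\nabla E_P(x)=-\sum_iw_iT_x(p_i)$.

\begin{lemma}\label{lem:minty}
The map $(x,p)\mapsto(x,T_x(p))$ is an analytic diffeomorphism from $\X\times\X$ onto $\X\times\R^d$. For fixed $n$ and $w$, the set $\Sigma=\{(x,P): x\text{ is a junction of }P\}$ is a connected analytic manifold of dimension $dn$.
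\end{lemma}

\begin{proof}
The map $T_x$ is the gradient of the generator $D_F(\cdot\|x)+\frac12\|\cdot-x\|_x^2$. This generator is strongly convex, so its conjugate is finite everywhere. Thus $T_x$ is a bijection onto $\R^d$ \cite[Theorem 26.5]{Roc}. Its Jacobian $H_p+H_x$ is invertible, which proves the first claim. In the coordinates $x$ and $\xi_i=T_x(p_i)$, the set $\Sigma$ is the product of $\X$ with the linear space $\{\sum_iw_i\xi_i=0\}$.
\end{proof}

\section{The symmetrized centroid}

\subsection{The optimization problem: an exact criterion for uniqueness}\label{sec:unique}

Define
\[
\rho(x,y)=\tfrac12\|x'-y'+H_x(x-y)\|_x^*+\tfrac12\|x'-y'-H_x(x-y)\|_x^* .
\]
The parallelogram law gives $\rho(x,y)^2\le\|x-y\|_x^2+(\|x'-y'\|_x^*)^2$. For quadratic $F$ we have $\rho(x,y)=\|x-y\|_x$.

\begin{theorem}\label{thm:main}
Fix a generator $F$, a number of points $n$ and weights $w$. The following are equivalent.
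\begin{itemize}
\item[(a)] Every $P\in\X^n$ has exactly one centroid.
\item[(b)] Every $P\in\X^n$ has exactly one junction.
\item[(c)] $C_x[c_R-x]\preceq2H_x$ at every junction $x$ of every $P\in\X^n$.
\item[(d)] For every $P\in\X^n$ and all $x,y\in\X$,
\begin{equation}\label{eq:dom}
E_P(x)-E_P(y)\le\|\nabla E_P(x)\|_x^*\;\rho(x,y).
\end{equation}
\end{itemize}
\end{theorem}

No convexity of $E_P$ is assumed. The constant in \eqref{eq:dom} cannot be lowered for any $F$: if $x$ is not a junction and $y=x-tH_x^{-1}\nabla E_P(x)$, the ratio of the two sides tends to one as $t\downarrow0$.

\begin{proof}
(a)$\Rightarrow$(b). By uniqueness and Lemma~\ref{lem:proper}, the centroid $c(P)$ is continuous in $P$. So $P\mapsto(c(P),P)$ is a continuous injection of $\X^n$ into $\Sigma$. Both are manifolds of dimension $dn$, so the image is open by invariance of domain. It is also closed, being the graph of a continuous map. Since $\Sigma$ is connected, the image is all of $\Sigma$.

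(b)$\Rightarrow$(d). We move the data until $x$ becomes their centroid. Choose linear coordinates with $H_x=I$, and put $r=\nabla E_P(x)$. By Lemma~\ref{lem:minty} there are points $q_i$ with $T_x(q_i)=T_x(p_i)+r$. Then $x$ is a junction of $Q=(q_1,\dots,q_n)$, so it minimizes $E_Q$ by (b).

Let $\alpha_i=q_i-p_i$ and $\beta_i=q_i'-p_i'$. We have $\alpha_i+\beta_i=r$ and $\langle\alpha_i,\beta_i\rangle=J(q_i,p_i)\ge0$, so $\|\alpha_i-\beta_i\|\le\|r\|$. The weighted means $\alpha,\beta$ therefore satisfy $\alpha+\beta=r$ and $\|\alpha-\beta\|\le\|r\|$. Also $E_P(z)-E_Q(z)=\langle\alpha,z'\rangle+\langle\beta,z\rangle+\text{const}$. From $E_Q(x)\le E_Q(y)$ we obtain
\begin{align*}
E_P(x)-E_P(y)&\le\langle\alpha,x'-y'\rangle+\langle\beta,x-y\rangle\\
&=\tfrac12\langle\alpha+\beta,\,x'-y'+(x-y)\rangle+\tfrac12\langle\alpha-\beta,\,x'-y'-(x-y)\rangle\le\|r\|\,\rho(x,y).
\end{align*}

(d)$\Rightarrow$(c). By \eqref{eq:dom} a junction is a global minimizer. So the Hessian in \eqref{eq:der} is positive semidefinite there.

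(c)$\Rightarrow$(a). We first show that every junction is a centroid. Let $\pi:\Sigma\to\X^n$ be the projection. The kernel of its differential at $(x,P)$ is $\ker\nabla^2E_P(x)\times\{0\}$. The function $\det\nabla^2E_P(x)$ is analytic on the connected manifold $\Sigma$, and is nonzero when $p_1=\dots=p_n=x$. So $\pi$ is a local diffeomorphism on a dense open set. By Sard's theorem, the pairs $(x,P)$ for which $P$ is a regular value of $\pi$ are dense in $\Sigma$.

For a regular value $P$, condition (c) makes every critical point of $E_P$ a nondegenerate local minimum. Sublevel sets are compact, so every trajectory of the negative gradient flow converges to one of them. Their basins are disjoint open sets covering the connected set $\X$. So there is only one critical point, and it is the centroid. The condition that $x$ minimizes $E_P$ is closed in $(x,P)$. Hence it holds on all of $\Sigma$.

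Now fix any $P$. Its set of centroids is $Z=\{\nabla E_P=0\}$, a compact real-analytic set. We use two classical facts about such a set. It is homeomorphic to a finite simplicial complex \cite{Loj}, and so is a retract of a neighborhood. If its dimension is $k$, then $H_k(Z;\mathbb Z/2)\ne0$ \cite{BH}. For small $\epsilon>0$ the neighborhood contains $Z_\epsilon=\{E_P\le\min E_P+\epsilon\}$. There is no critical point outside $Z$, so the gradient flow deformation retracts the convex set $\X$ onto $Z_\epsilon$. Thus $Z$ is a retract of a contractible space, and is contractible. This forces $k=0$, and $Z$ is a single point.
\end{proof}

As the data and weights vary, $(c_R,c_L')$ ranges over the convex hull of the graph of $\nabla F$. This gives a criterion in terms of $F$ alone.

\begin{corollary}
All finite weighted sets have a unique centroid if and only if
\[
C_x[u]\preceq2H_x\qquad\text{whenever}\qquad(x+u,\ x'-H_xu)\in\operatorname{conv}\{(p,p'):p\in\X\}.
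\]
\end{corollary}

\subsection{Geometric location: geodesic, bisector and proxy centers}\label{sec:geom}

We recall the proxies of \cite{N24}. A \emph{Fisher--Rao midpoint} is the midpoint of a minimizing geodesic from $c_R$ to $c_L$ for the Riemannian metric $H$. For the \emph{Gauss--Bregman center}, replace the pair $(c_R,c_L)$ by its own two sided centroids with equal weights, repeat, and take the common limit.

Call two generators \emph{equivalent} if they differ by an invertible affine change of variables and an added affine function. Below, ``always'' means for every centroid of every finite weighted set.

\begin{theorem}\label{thm:class}
\emph{(1)} The centroid always lies on $\Gamma$ if and only if $F$ is equivalent to $f(x_1)+\frac12\sum_{j\ge2}x_j^2$ for a generator $f$ in one variable.

\emph{(2)} The following are equivalent.
\begin{itemize}
\item[(i)] The centroid always lies on $M$.
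\item[(ii)] The Gauss--Bregman center always exists and equals the centroid.
\item[(iii)] The centroid is always a Fisher--Rao midpoint.
\item[(iv)] $F$ is equivalent to $\frac12\|x_0\|^2-\sum_{j=1}^s\alpha_j\log\det x_j$ on $\R^{d_0}\times K_1\times\dots\times K_s$. Here $d_0,s\ge0$, $\alpha_j>0$, and each $K_j$ is an irreducible symmetric cone with its Jordan determinant.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Removing the quadratic part.} Let $V$ be the space of vectors $v$ for which $H_xv$ does not depend on $x$. Normalize the Hessian to be $I$ at one point. Then $(x+v)'=x'+v$ for $v\in V$, so the boundary condition gives $\X+V=\X$. Hence $F$ is equivalent to $F_1(x_1)+\frac12\|x_0\|^2$ with $x_0\in V$ and $x_1\in V^\perp$. In the variable $x_0$, all the centers considered equal the arithmetic mean. So each geometric property holds for $F$ exactly when it holds for $F_1$. We assume from now on that $V=\{0\}$.

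\emph{There are enough data sets.} Call $(x,u)$ \emph{realized} if $x$ is a centroid of some set with $c_R=x+u$. We claim that, for each $p\in\X$, every neighborhood of $(p,0)$ contains a nonempty open set of realized pairs.

Choose $p_1,\dots,p_n$ with $\bigcap_i\ker(H_{p_i}-H_{p_1})=\{0\}$, and use equal weights. At this point, a vector $(\xi,v)$ orthogonal to the range of the differential of $P\mapsto(c_R,c_L')$ satisfies $\xi+H_{p_i}v=0$ for all $i$, so it vanishes. By analyticity this map is a submersion on a dense open subset of $\X^n$. For $P$ near $(p,\dots,p)$, all centroids $x$ are near $p$ by Lemma~\ref{lem:proper}. By \eqref{eq:junc}, $(x,c_R-x)$ is then the preimage of $(c_R,c_L')$ under $(x,u)\mapsto(x+u,x'-H_xu)$, which is a diffeomorphism near $(p,0)$. Submersions are open, so the claim follows.

The open set $\Omega=\{(x,u):x+u\in\X,\ x'-H_xu\in\X'\}$ is connected, because its fibers over $\X$ are convex and contain $0$. So an analytic identity on $\Omega$ that holds for realized pairs holds everywhere.

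\emph{Proof of (1).} If $d=1$, equation \eqref{eq:junc} places $x$ between $c_R$ and $c_L$. Let $d\ge2$, and suppose the centroid always lies on $\Gamma$. Then $((x+u)'-x')\wedge H_xu=0$ for realized pairs, hence on $\Omega$. The cubic terms in $u$ give $C_x[u,u]\wedge H_xu=0$. So every point of the ellipsoid $\|u\|_x=1$ is critical for the restriction of $C_x[u,u,u]$. The ellipsoid is connected and this function is odd, so it vanishes. Thus $F$ is quadratic, contradicting $V=\{0\}$.

\emph{Each of (i), (ii), (iii) implies}
\begin{equation}\label{eq:pde}
\nabla^4F(x)[u,u,u,u]=\tfrac32\big(\|C_x[u,u]\|_x^*\big)^2\qquad\text{for all }x,u.
\end{equation}
Put $\Phi(x,u)=D_F(x+u\|x)-D_{F^*}(x'-H_xu\|x')$. Under (i), $\Phi$ vanishes on realized pairs, hence on $\Omega$.

Under (ii), let $x$ be the centroid of $P$. The pair $(c_R,c_L)$ has the same Gauss--Bregman center as $P$, so $x$ is its centroid too. Thus $T_x(c_R)+T_x(c_L)=0$. With \eqref{eq:junc} this becomes $c_R'-x'+H_x(c_L-x)=0$, which says $\nabla_u\Phi=0$. Since $\Phi(x,0)=0$, we again get $\Phi=0$ on $\Omega$.

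To expand $\Phi$, normalize $H_x=I$ and write $C=C_x$ and $N=\nabla^4F(x)$. Up to terms of order five,
\begin{align*}
D_F(x+u\|x)&=\tfrac12\|u\|^2+\tfrac16C[u,u,u]+\tfrac1{24}N[u,u,u,u],\\
D_{F^*}(x'-u\|x')&=\tfrac12\|u\|^2+\tfrac16C[u,u,u]-\tfrac1{24}N[u,u,u,u]+\tfrac18\|C[u,u]\|^2 .
\end{align*}
The second line is the conjugate of the first evaluated at $-u$; the maximizer is $-u-\frac12C[u,u]+O(\|u\|^3)$. Equating the two lines gives \eqref{eq:pde}.

Under (iii), fix $p$, and let $\gamma$ be the Riemannian geodesic with $\gamma(0)=x$ and $\dot\gamma(0)=v$. For realized pairs near $(p,0)$ we have $c_R=\gamma(1)$ and $c_L=\gamma(-1)$ with $v$ small. The change from $(x,u)$ to $(x,v)$ is a local diffeomorphism. So the analytic identity
\[
H_x(\gamma(1)-x)+\nabla F(\gamma(-1))-x'=0
\]
holds for all $(x,v)$ near $(p,0)$. Replace $v$ by $tv$ and differentiate three times at $t=0$. This gives $\nabla^4F(p)[v,v,v]+3C_p[v,\ddot\gamma(0)]=0$. The geodesic equation is $\ddot\gamma(0)=-\frac12H_p^{-1}C_p[v,v]$, and \eqref{eq:pde} follows.

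\emph{Equation \eqref{eq:pde} implies (iv).} The polarized form of \eqref{eq:pde} is equation (3) of Hildebrand \cite{Hil}. He proves the following about its solutions (Lemmas 3.3, 3.6 and 5.6, and Theorem 5.3). The product $u\bullet v=-\frac12H_p^{-1}C_p[u,v]$ defines a Jordan algebra whose multiplication operators $L_u$ are self-adjoint for $H_p$. Near $y=0$, up to an affine term,
\[
F(p+y)=\sum_{k\ge2}\frac{(-1)^k}{k}\langle H_py,y^{k-1}\rangle .
\]
If $F$ is convex and the algebra has a unit, then $F$ is locally of the form (iv) with $d_0=0$.

We check that there is a unit. Suppose $u^2=0$. The identity $2L_u^3-3L_{u^2}L_u+L_{u^3}=0$, valid in every Jordan algebra, gives $L_u^3=0$. So $L_u=0$ by self-adjointness. The terms of the series with $k\ge3$ are then invariant under translation by $u$, whence $u\in V=\{0\}$. So the algebra has no nonzero nilpotent element. It is therefore semisimple and has a unit \cite{Koe}.

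By analyticity, $F$ agrees with its local model on the intersection of their convex domains. Each gradient blows up at the boundary of its own domain, so the two domains coincide.

\emph{Condition (iv) implies (i), (ii) and (iii).} This is the known computation for positive definite matrices \cite{MB,N24}, carried out with the standard facts of \cite{FK}. It suffices to treat one factor $-\alpha\log\det$. A linear automorphism of the cone moves a given centroid to the unit $e$, and changes $F$ by a constant. Since $y'=-\alpha y^{-1}$ and $H_e=\alpha I$, equation \eqref{eq:junc} becomes $c_L=a^{-1}$, where $a=c_R$. Both $D_F(a\|e)$ and $D_F(e\|a^{-1})$ equal $\alpha(\Tr(a-e)-\log\det a)$, which gives (i). The Gauss--Bregman step keeps the two points mutually inverse and maps $a$ to $(a+a^{-1})/2$. Each eigenvalue tends to $1$, which gives (ii). The minimizing geodesic from $a^{-1}$ to $a$ is $t\mapsto a^t$, which gives (iii).
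\end{proof}

\begin{corollary}\label{cor:NN}
The description $\Gamma\cap M$ of the centroid in \cite{NN} is valid for all data if and only if $F$ is quadratic or is equivalent to $-\alpha\log x_1+\frac12\sum_{j\ge2}x_j^2$ with $\alpha>0$.
\end{corollary}

\begin{proof}
Combine the two parts of the theorem. In these cases $\Gamma\cap M$ is a single point, because $D_F(c_R\|x)-D_F(x\|c_L)$ is strictly monotone along $\Gamma$.
\end{proof}

\subsection{A descent algorithm that needs only uniqueness}\label{sec:algo}

Write $E=E_P$. We use natural gradient descent with backtracking. Start at any $x_0\in\X$, for instance $c_R$, and repeat the following steps.

\begin{description}
\item[Direction.] Compute $r_k=\nabla E(x_k)$ from \eqref{eq:der}, then $v_k=H_{x_k}^{-1}r_k$ and $\lambda_k=\|r_k\|_{x_k}^*$.
\item[Step length.] Take the largest $t_k\in\{\frac12,\frac14,\dots\}$ with $x_k-t_kv_k\in\X$ and $E(x_k-t_kv_k)\le E(x_k)-t_k\lambda_k^2/2$.
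\item[Update.] Set $x_{k+1}=x_k-t_kv_k$.
\end{description}

Once $c_R$ and $c_L'$ are known, the iteration no longer reads the data. Recall that $F$ is \emph{self-concordant} if it tends to $+\infty$ at the boundary of $\X$ and $|C_x[v,v,v]|\le2\|v\|_x^3$.

\begin{theorem}\label{thm:algo}
Assume the conditions of Theorem~\ref{thm:main}. Let $c$ be the centroid and $\Delta_k=E(x_k)-E(c)$. Then $x_k\to c$ and $\Delta_k=O(1/k)$. The convergence is geometric if $\nabla^2E(c)\succ0$. If $F$ is self-concordant, then in every dimension, with $E_k=E(x_k)$ and $k\ge1$,
\[
\Delta_k\le12\sqrt{E_k(1+E_k)^3}\;\lambda_k\qquad\text{and}\qquad\Delta_k\le\frac{2^{14}E_0(1+E_0)^4}{k}.
\]
\end{theorem}

The first bound is a computable stopping certificate.

\begin{proof}
The iterates stay in the compact set $L=\{E\le E_0\}$. Since $\nabla^2E$ is bounded near $L$, we have $t_k\ge\tau$ for some $\tau>0$. Let $R$ bound $\rho(\cdot,c)$ on $L$. Inequality \eqref{eq:dom} gives $\Delta_k\le R\lambda_k$, so $\Delta_{k+1}\le\Delta_k-\tau\Delta_k^2/(2R^2)$. Taking reciprocals and summing yields
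\begin{equation}\label{eq:rate}
\Delta_k\le\frac{2R^2}{\tau k}.
\end{equation}
Compactness and uniqueness give $x_k\to c$. If $\nabla^2E(c)\succ0$, the ratio $(E(x)-E(c))/(\|\nabla E(x)\|_x^*)^2$ is bounded on $L\setminus\{c\}$. This follows from Taylor's formula near $c$ and from (b) elsewhere. The convergence is then geometric.

Now let $F$ be self-concordant. We use four standard facts \cite[Section 5.1]{Nes}:
\begin{itemize}
\item $F^*$ is self-concordant;
\item $|C_x[u,v,v]|\le2\|u\|_x\|v\|_x^2$;
\item if $\|y-x\|_x\le\frac12$, then $y\in\X$ and $H_y\preceq4H_x$;
\item $J(x,y)\ge\|x-y\|_x^2/(1+\|x-y\|_x)$.
\end{itemize}
Let $g(t)=t+\sqrt t$, which is increasing and concave. The last fact, applied to $F$ and $F^*$, bounds both $\|x-y\|_x$ and $\|x'-y'\|_x^*$ by $g(J(x,y))$. Put $x=x_k$ and $\omega=g(E_k)$. Jensen's inequality bounds $\|x-c_R\|_x$ and $\|x'-c_L'\|_x^*$ by $\omega$, so $\lambda_k\le2\omega$.

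Some index $i$ satisfies $J(x,p_i)+J(c,p_i)\le2E_k$. The triangle inequality in the norms at $p_i$ gives $J(x,c)\le\|x-c\|_{p_i}\|x'-c'\|_{p_i}^*\le4\omega^2$. Since $\omega^2\le2E_k(1+E_k)$ and $1+\omega\le\frac32(1+E_k)$,
\[
\rho(x,c)^2\le2g(4\omega^2)^2=8\omega^2(1+2\omega)^2\le144E_k(1+E_k)^3 .
\]
With \eqref{eq:dom}, this proves the first bound.

For $0\le t\le1/(16(1+\omega))$, the point $y=x-tv_k$ satisfies $\|y-x\|_x\le\frac12$. By \eqref{eq:der},
\[
\nabla^2E(y)[v_k,v_k]\le(2+2\|y-c_R\|_y)\|v_k\|_y^2\le16(1+\omega)\lambda_k^2 .
\]
So every such $t$ passes the step test, and $t_k\ge1/(32(1+\omega))\ge1/(48(1+E_0))$. Inserting these values of $\tau$ and $R$ in \eqref{eq:rate} gives the second bound, as $2\cdot144\cdot48<2^{14}$.
\end{proof}

\section{Applications of the uniqueness criterion}\label{sec:appl}

\subsection{Histograms, normals, and a family with several centroids}\label{sec:first}

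For multinomials, $E_P$ has positive definite Hessian as a function of the probability vector. For normals the same holds as a function of the mean and covariance. So these centroids are unique, as is known. By Corollary~\ref{cor:NN}, the geodesic walk does not find them in general. By Theorem~\ref{thm:algo}, the descent converges to them geometrically.

Now take $F(x)=\cosh x$. Up to a constant, this is the log normalizer of the Skellam family formed by differences of independent Poisson variables with means $e^{x}/2$ and $e^{-x}/2$.

\begin{corollary}
In this family, with equal weights, every pair has a unique Jeffreys centroid, but some triple has at least two.
\end{corollary}

\begin{proof}
At a junction we have $c_R=x+u$ and $c_L'=\sinh x-u\cosh x$. Condition (c) reads $u\sinh x\le2\cosh x$. Suppose it fails; by symmetry let $x>0$. Then $u>2$, so $c_R>0>c_L'$. This is impossible for a pair $c_R\pm h$, where $c_L'=\sinh c_R\cosh h$.

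The triple $(4+h,4+h,4-2h)$ has $c_R=4$, and its $c_L'$ goes from $\sinh4$ to $-\infty$ as $h$ grows from $0$. For some $h$, then, $x=1$ is a junction with $u=3$. As $3\sinh1>2\cosh1$, condition (c) fails for $n=3$. Both claims now follow from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Jeffreys centroids of Wishart and gamma distributions}

Let $\psi=(\log\Gamma)'$ be the digamma function; primes on scalar functions denote derivatives. For $y>0$ put
\[
\chi(y)=\psi(y)-\log y,\qquad A(y)=y\psi'(y),\qquad\sigma(y)=-y\psi''(y)/\psi'(y).
\]
We need the following inequalities, which are proved in Appendix~\ref{app}:
\begin{equation}\label{eq:psi}
\chi'>0,\qquad2\chi'+y\chi''\le0,\qquad1<\sigma<2,\qquad\sigma'\le0,\qquad\sigma\le A .
\end{equation}

The $m\times m$ Wishart family has shape $k>(m-1)/2$ and rate matrix $\Theta\succ0$. Its log normalizer is $F(k,\Theta)=\sum_{j=0}^{m-1}\log\Gamma(k-j/2)-k\log\det\Theta$, up to a constant. The gamma family is the case $m=1$.

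\begin{theorem}\label{thm:wish}
Every finite weighted set of $m\times m$ Wishart distributions has a unique Jeffreys centroid, and $\nabla^2E_P$ is positive definite there.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to prove $2H-C[u]\succ0$ at each junction. Put $\mu=k\Theta^{-1}$ and
\[
f(k)=\sum_{j=0}^{m-1}\Big[\chi\big(k-\tfrac j2\big)+\log\big(1-\tfrac j{2k}\big)\Big],
\qquad\text{so that}\qquad\nabla F=(f(k)+\log\det\mu,\,-\mu).
\]
Using \eqref{eq:psi} term by term gives $f'>0$ and $2f'+kf''\le0$. In particular $f$ is concave.

A congruence of $\Theta$ changes $F$ by a linear function. So we may assume that the junction is $(k,kI)$. Write $u=k(z,zI+T)$ and $Y=I+T$. Differentiating $\nabla F$ gives $Hu=(kzf'-\Tr T,\,T)$, where $f$ and its derivatives are evaluated at $k$. Let $(k_i,\mu_i)$ describe the data. Equation \eqref{eq:junc} yields
\[
\sum_iw_ik_i=k+kz,\qquad\sum_iw_i\mu_i=Y,\qquad\sum_iw_i\big(f(k_i)+\log\det\mu_i\big)=f-kzf'+\Tr T .
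\]
So $Y\succ0$. By concavity, the last sum is at most $f+kzf'+\log\det Y$. Let $y_j$ be the eigenvalues of $Y$. Since $\log y\le2(\sqrt y-1)$, we obtain
\begin{equation}\label{eq:wish}
\sum_j(\sqrt{y_j}-1)^2\le\sum_j(y_j-1-\log y_j)\le2kzf' .
\end{equation}
In particular $z\ge0$.

Expanding $F$ in a direction $v=(\nu,\nu I+W)$ gives
\[
H[v,v]=f'\nu^2+\frac{\Tr W^2}{k},\qquad C[v,v,v]=f''\nu^3-\frac{3\nu\Tr W^2+2\Tr W^3}{k^2}.
\]
Polarizing the cubic form, we get
\[
k\,(2H-C[u])[v,v]=\epsilon\nu^2+2\nu\Tr(TW)+\Tr\big((zI+2Y)W^2\big),
\]
where $\epsilon=2kf'-k^2zf''\ge2k(1+z)f'$. Diagonalize $Y$ and complete the squares. The form is positive definite as soon as $\sum_j(y_j-1)^2/(z+2y_j)<\epsilon$. If $z=0$, this sum vanishes by \eqref{eq:wish}. If $z>0$, Cauchy--Schwarz gives $(1+\sqrt y)^2\le(z+2y)(\frac1z+\frac12)$. By \eqref{eq:wish} the sum is then at most $k(2+z)f'<\epsilon$.
\end{proof}

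\subsection{Jeffreys centroids of Dirichlet and beta distributions}

For $x\in(0,\infty)^d$ with $d\ge2$, write $x_0=x_1+\dots+x_d$, and likewise for other vectors. The Dirichlet family has log normalizer $F(x)=\sum_{j=1}^d\log\Gamma(x_j)-\log\Gamma(x_0)$. The beta family is the case $d=2$. Below, sums over $j$ run from $1$ to $d$.

\begin{theorem}\label{thm:dir}
Every finite weighted set of Dirichlet distributions has a unique Jeffreys centroid $c$. It satisfies $c\le c_R$ in each coordinate, and $\nabla^2E_P(c)\succ0$.
\end{theorem}

\begin{proof}
Let $x$ be a junction, $u=c_R-x$ and $b=c_L'$. For $0\le j\le d$ put $v_j=u_j\psi'(x_j)$. Equation \eqref{eq:junc} reads
\begin{equation}\label{eq:dir}
b_j=\sum_iw_i\big(\psi(p_{ij})-\psi(p_{i0})\big)=\psi(x_j)-\psi(x_0)-v_j+v_0\qquad(1\le j\le d).
\end{equation}
For positive numbers $h_0,\dots,h_d$, the matrix $\operatorname{diag}(h_1,\dots,h_d)-h_0\mathbf 1\mathbf 1^T$ is positive definite exactly when $\sum_j1/h_j<1/h_0$. We use this test twice.

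\emph{Step 1: all $v_j$ are nonnegative.} For $0\le j\le d$ let
\[
\delta_j=\psi(x_j)+v_j-\sum_iw_i\psi(p_{ij}).
\]
Since $\psi$ is concave, $\delta_j\ge0$. By \eqref{eq:dir}, the number $\theta=2v_j-\delta_j$ is the same for all $0\le j\le d$. From $u_0=\sum_ju_j$ we get
\begin{equation}\label{eq:theta}
\theta\Big(\frac1{\psi'(x_0)}-\sum_j\frac1{\psi'(x_j)}\Big)=\sum_j\frac{\delta_j}{\psi'(x_j)}-\frac{\delta_0}{\psi'(x_0)} .
\end{equation}
The bracket is positive because $H_x\succ0$. To treat the right side, write
\[
\frac{\delta_j}{\psi'(x_j)}=\sum_iw_i\,x_j\,G\Big(x_j,\frac{p_{ij}}{x_j}\Big),\qquad G(y,r)=\int_1^r\Big(1-\frac{\psi'(ty)}{\psi'(y)}\Big)dt .
\]
The function $G$ is convex in $r$ because $\psi'$ decreases. It is nonincreasing in $y$, because $y\,\partial_y\log(\psi'(ty)/\psi'(y))=\sigma(y)-\sigma(ty)$ is nonnegative for $t>1$ and nonpositive for $t<1$. Hence, for each $i$,
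\[
\sum_jx_jG(x_j,p_{ij}/x_j)\ge\sum_jx_jG(x_0,p_{ij}/x_j)\ge x_0G(x_0,p_{i0}/x_0).
\]
So $\theta\ge0$ by \eqref{eq:theta}, and $v_j=(\theta+\delta_j)/2\ge0$. In particular $x\le c_R$.

\emph{Step 2: the Hessian is positive definite.} By \eqref{eq:der}, $\nabla^2E_P(x)$ has the form above with $h_j=m_j/x_j$, where $m_j=2A(x_j)+\sigma(x_j)v_j>0$. Put $\pi_j=x_j/x_0$. We must show that $\sum_j\pi_jm_0/m_j<1$.

Let $t_j=\chi(x_j)-\chi(x_0)-v_j+v_0$, so that $e^{b_j}=\pi_je^{t_j}$. As $\chi$ is strictly increasing, $\psi(p_{ij})-\psi(p_{i0})<\log(p_{ij}/p_{i0})$. Jensen's inequality gives $e^{b_j}<\sum_iw_ip_{ij}/p_{i0}$, and therefore
\begin{equation}\label{eq:sum}
\sum_j\pi_je^{t_j}<1 .
\end{equation}

Fix $j\ge1$. On $[x_j,x_0]$ define $v(y)=v_j+\chi(y)-\chi(x_j)\ge0$ and $m(y)=2A(y)+\sigma(y)v(y)$. We have $yA'=A(1-\sigma)$ and $yv'=A-1$. By \eqref{eq:psi},
\[
ym'=(2A-A\sigma-1)+(1-\sigma)+y\sigma'v\le0,
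\]
since the first bracket equals $y(2\chi'+y\chi'')$. As $v(x_0)=v_0-t_j$, it follows that
\[
m_j\ge m(x_0)=m_0-\sigma(x_0)t_j\ge2A(x_0).
\]
Put $B=m_0/\sigma(x_0)$. From $A\ge\sigma$ we get $B\ge2$ and $B-t_j\ge2$. Hence
\[
\frac{m_0}{m_j}\le\frac B{B-t_j}=1+\frac1B\Big(t_j+\frac{t_j^2}{B-t_j}\Big)\le1+\frac{e^{t_j}-1}B .
\]
For $t_j\ge0$, the last step uses $B-t_j\ge2$ and $t+t^2/2\le e^t-1$. For $t_j<0$, it uses $B\ge2$ and $(2+t)/(2-t)\le e^t$. Average with the weights $\pi_j$ and apply \eqref{eq:sum}. This gives $\sum_j\pi_jm_0/m_j<1$, and Theorem~\ref{thm:main} concludes the proof.
\end{proof}

By Theorem~\ref{thm:algo}, the descent converges geometrically for the Wishart and Dirichlet families.

For Dirichlet distributions there is also a one-dimensional dichotomy, of the kind sought in \cite{NN}. Put $a=c_R$ and $\phi_j(y)=\psi(y)+(y-a_j)\psi'(y)$ for $0\le j\le d$. We have $\phi_j'=(2-\sigma)\psi'-a_j\psi''>0$. Also $\phi_j(y)\sim-a_j/y^2$ at $0$, and $\phi_j(y)=\log y+1+o(1)$ at infinity. By \eqref{eq:dir}, junctions correspond to the roots $s=x_0$ of
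\[
\frac1s\sum_j\phi_j^{-1}\big(b_j+\phi_0(s)\big)=1 .
\]
The left side tends to $\sum_j\sqrt{a_j/a_0}>1$ as $s\to0$, and to $\sum_je^{b_j}<1$ as $s\to\infty$. By Theorems~\ref{thm:dir} and~\ref{thm:main}(b) there is exactly one root, and it lies in $(0,a_0]$. Bisection on this interval therefore converges to the centroid.

\appendix
\section{Inequalities for the digamma function}\label{app}

The inequalities \eqref{eq:psi} are known; see Alzer \cite{Alz} and the references there. We include short proofs.

Binet's formula is $-\chi(y)=\int_0^\infty e^{-yt}\kappa(t)\,dt$, with $\kappa(t)=(1-e^{-t})^{-1}-t^{-1}$. Here $\kappa(0^+)=\frac12$ and $\kappa'(t)=t^{-2}-(2\sinh(t/2))^{-2}>0$. So $\chi'(y)>1/(2y^2)$. Moreover $-y\chi(y)=\frac12+\int_0^\infty e^{-yt}\kappa'(t)\,dt$ is convex, which means $2\chi'+y\chi''\le0$.

Next, $A(y)=\int_0^\infty e^{-t}h(t/y)\,dt$ with $h(t)=t/(1-e^{-t})$. The function $th'(t)/h(t)=1-t/(e^t-1)$ increases from $0$ to $1$. So $\log h(t/y)$ is a convex function of $\log y$ with slope in $(-1,0)$. Mixtures preserve log-convexity and these bounds, so the same holds for $\log A$. Its slope is $1-\sigma$. Hence $1<\sigma<2$ and $\sigma'\le0$.

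Finally, $q=(\psi')^2+\psi''$ tends to $0$ at infinity. The recurrence $\psi(y+1)=\psi(y)+1/y$ gives
\[
q(y)-q(y+1)=\frac2{y^2}\Big(\chi'(y)-\frac1{2y^2}\Big)>0 .
\]
So $q>0$, which means $\sigma<A$.

\end{document}
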